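# A Direct Proof of the Characterization of Language Identification by Standardizing Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma proved that a class of recursively enumerable languages is *identifiable* in the limit from *text* exactly when it is *continuously limit-effective language standardizable*; in symbols, **TxtEx** = **Clels**. Their proof uses the locking sequence lemma, a normal form theorem for learning machines, and a search for least locking sequences. A short proof from the definitions is given here. Both required operations are read off a single finite sequence, which is built from an arbitrary learning machine by one test per stage.

## 1 Introduction

A learner is shown the members of a language $L$ one after another, in an order it does not control, and after each it guesses a grammar. It succeeds if its guesses settle on one grammar for $L$. The classes of languages on which a single algorithmic learner always succeeds form **TxtEx**, the criterion introduced by Gold [8].

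Suppose instead that a procedure is handed a grammar for $L$. It *standardizes* $L$ if it converges to a grammar for $L$ that is independent of the grammar it was handed. Following work on functions by Freivalds, Kinber, and Wiehagen [5], Jain and Sharma [10] compared the two tasks. They showed that the collection **Lels** of standardizable classes equals **TxtUniBex**, a learning criterion more liberal than Gold's. Their main theorem says that adding a continuity requirement gives a collection **Clels** that is exactly **TxtEx**. Standardization is studied further in [7], and related characterizations for indexed families appear in [1, 4]. We know of no earlier proof of **TxtEx** = **Clels** other than the original.

The difficult inclusion is **TxtEx** ⊆ **Clels**. The proof in [10] first invokes the theorem of Fulk [6] and Schäfer-Richter [15] to make the learner order-independent and rearrangement-independent. It then invokes the locking sequence lemma of L. Blum and M. Blum [2] and searches in the limit for the least locking sequence. To obtain continuity, it enlarges each candidate, tests it a second time, and assigns default values if the test fails.

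We replace all of these steps by one recursion. Given a set $X$, go through a fixed list of finite sequences. Whenever the current entry uses only data from $X$ and changes the learner's guess, append it, followed by an initial segment of $X$. On a language that the learner identifies, the sequence stops growing. Moreover, two sets produce the same sequence as long as each contains the data appended for the other. The inclusion follows directly from these two facts.

Forcing mind changes while filling in the language is the idea of Blum and Blum [2], and Claim 10 below is their argument on a fixed schedule. The closest construction we know is the one by which Kötzing and Palenta [11] obtain strongly locking learners. It appends a sequence causing a mind change and then the input read so far, so its result depends on the text. Canonical chains of errors determined by a sample are used for language generation by Li, Han, Jiang, and Gao [12], who also insert initial segments of the sample, and for prediction by Lu [13]. Claim 9 is a form of the stability property familiar from sample compression [3]. Our contribution is to arrange the Blums' construction so that it has this property, and to observe that the property gives standardization and continuity at once. For **Clels** ⊆ **TxtEx**, and for **TxtUniBex** = **Lels**, which we include for completeness, we only streamline the arguments of [10].

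## 2 Notation

For background in recursion theory see [14]. We write $N=\{0,1,2,\dots\}$ and $N_a=\{0,\dots,a\}$. The symmetric difference of $A$ and $B$ is $A\triangle B$. As in [10], $\max(\emptyset)=0$ and $\min(\emptyset)=\infty$. The finite set with canonical index $x$ is $D_x$, and $\langle\cdot,\cdot\rangle$ is a recursive bijection from $N^2$ onto $N$.

Fix an acceptable numbering $W_0,W_1,\dots$ of the recursively enumerable (r.e.) subsets of $N$. The letter $L$ stands for an r.e. set, or *language*, and $\mathcal L$ for a class of languages. If $W_j=L$, then $j$ is a *grammar* for $L$, and the least such $j$ is $\mathrm{MinGram}(L)$. The finite sets $W_{j,0}\subseteq W_{j,1}\subseteq\cdots$ are the usual approximations to $W_j$. Their union is $W_j$, and their canonical indices are computable from $j$ and $n$. The set of total recursive functions of two variables is $\mathcal R^2$.

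## 3 Preliminaries

Let SEQ be the set of finite sequences over $N\cup\{\#\}$, where $\#$ marks a pause. The set of numbers occurring in a finite or infinite sequence is its *content*. Concatenation is written $\diamond$. For a finite set $S\subseteq N$, $\mathrm{list}(S)$ is the sequence of its members in increasing order.

**Definition 1** A *learning machine* is a total computable map $\mathbf M:\mathrm{SEQ}\to N$. A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ with content $L$. Its first $n$ terms form $T[n]$.

**Definition 2** [8]

(a) $\mathbf M$ **TxtEx**-*identifies* $L$ if, for every text $T$ for $L$, $\lim_n\mathbf M(T[n])$ exists and is a grammar for $L$.

(b) $\mathcal L\in\mathbf{TxtEx}$ if one machine **TxtEx**-identifies all members of $\mathcal L$.

No result about learning machines will be assumed.

## 4 Identification with an Upper Bound on the Minimal Grammar

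In the next criterion, the machine is a total computable map that receives a number $b$ along with the data.

**Definition 3** [9]

(a) $\mathbf M$ **TxtUniBex**-*identifies* $L$ if $L$ has a grammar $i$ such that $\lim_n\mathbf M(b,T[n])=i$ for every $b\ge\mathrm{MinGram}(L)$ and every text $T$ for $L$.

(b) $\mathcal L\in\mathbf{TxtUniBex}$ if one machine **TxtUniBex**-identifies all members of $\mathcal L$.

Intuitively, the bound may help the machine find its final answer, but may not affect what that answer is.

## 5 Language Identification and Standardizing Operations

We begin with standardization alone and then add continuity.

**Definition 4** [10]

(a) A function $r\in\mathcal R^2$ *defines a limit-effective language operation* on $\mathcal L$ if for each $L\in\mathcal L$ there is a number $r_L$ such that $\lim_n r(j,n)=r_L$ for every grammar $j$ for $L$.

(b) The operation is *standardizing* if, for each $L\in\mathcal L$, the number $r_L$ is a grammar for $L$.

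(c) $\mathcal L\in\mathbf{Lels}$ if some $s\in\mathcal R^2$ defines a standardizing limit-effective language operation on $\mathcal L$.

The first characterization is not needed for the main theorem.

**Theorem 5** [10] $\mathbf{TxtUniBex}=\mathbf{Lels}$.

*Proof:* Suppose $\mathbf M$ witnesses $\mathcal L\in\mathbf{TxtUniBex}$. Let $T_j(\langle x,t\rangle)$ be $x$ if $x\in W_{j,t}$, and $\#$ otherwise. Since $T_j$ is a text for $W_j$ and $j\ge\mathrm{MinGram}(W_j)$, the function $s(j,n)=\mathbf M(j,T_j[n])$ witnesses $\mathcal L\in\mathbf{Lels}$.

Conversely, suppose $s$ witnesses $\mathcal L\in\mathbf{Lels}$. Put $\mathbf M(b,T[n])=s(j,n)$, where $j\le b$ is the least index maximizing the score $\min(W_{j,n}\triangle\mathrm{content}(T[n]))$. Let $T$ be a text for $L\in\mathcal L$ and let $b\ge\mathrm{MinGram}(L)$. The score of $j$ tends to infinity if $W_j=L$, and otherwise settles at the finite value $\min(W_j\triangle L)$. So for large $n$ the chosen $j$ is one of the finitely many grammars for $L$ in $N_b$, and all of these satisfy $s(j,n)=s_L$. ∎

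**Definition 6** [10] A finite set $D$ is *$a$-consistent* with $L$ if $D\subseteq L$ and $D\cap N_a=L\cap N_a$.

**Definition 7** [10] $\mathcal L$ is *continuously limit-effective language standardizable*, written $\mathcal L\in\mathbf{Clels}$, if there are $r,s\in\mathcal R^2$ with the following properties.

1. The function $r$ defines a limit-effective language operation on $\mathcal L$.
2. The function $s$ defines a standardizing one.
3. For each $L\in\mathcal L$:
   - (3a) $D_{r_L}$ is $\max(D_{r_L})$-consistent with $L$;
   - (3b) there is $l_L$ such that, for all $n\ge l_L$ and all $j$, if $D_{r(j,n)}$ is $\max(D_{r_L})$-consistent with $L$, then $s(j,n)=s_L$.

Observe that $D$ is $a$-consistent with $L$ exactly when $L\cap N_a\subseteq D\subseteq L$. Hence (3a) says that $D_{r_L}=L\cap N_{\max(D_{r_L})}$. This holds whenever $D_{r_L}=L\cap N_a$ for some $a$, since then $\max(D_{r_L})\le a$, even if the set is empty. Requirement 3 is therefore equivalent to the following pair of conditions for each $L\in\mathcal L$.

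> **(A)** $D_{r_L}=L\cap N_a$ for some $a\in N$.
>
> **(B)** There is $l_L$ such that, for all $n\ge l_L$ and all $j$, $\;D_{r_L}\subseteq D_{r(j,n)}\subseteq L$ implies $s(j,n)=s_L$.

Intuitively, $r$ reports the evidence on which $s$ bases its answer. Note that $j$ in (B) is arbitrary: $W_j$ need not equal $L$ or even belong to $\mathcal L$.

**Theorem 8** [10] $\mathbf{TxtEx}=\mathbf{Clels}$.

*Proof:* Let $\mathbf M$ be any machine witnessing $\mathcal L\in\mathbf{TxtEx}$. For $k=0,1,2,\dots$ in turn, write down all sequences over $N_k\cup\{\#\}$ of length at most $k$. This gives a recursive list $\tau_0,\tau_1,\dots$ in which every member of SEQ occurs infinitely often and $\mathrm{content}(\tau_n)\subseteq N_n$.

For $X\subseteq N$, put $\sigma_0(X)=\mathrm{list}(X\cap N_0)$. Call stage $n$ *active for $X$* if

$$\mathrm{content}(\tau_n)\subseteq X\quad\text{and}\quad\mathbf M(\sigma_n(X)\diamond\tau_n)\ne\mathbf M(\sigma_n(X)),$$

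and put

$$\sigma_{n+1}(X)=\begin{cases}\sigma_n(X)\diamond\tau_n\diamond\mathrm{list}(X\cap N_n)&\text{if stage $n$ is active for $X$,}\\ \sigma_n(X)&\text{otherwise.}\end{cases}$$

Write $C_n(X)=\mathrm{content}(\sigma_n(X))$. This content starts as $X\cap N_0$, and an active stage $n$ makes it $X\cap N_n$. Thus it always has the form $X\cap N_a$. Define $r,s\in\mathcal R^2$ by

$$D_{r(j,n)}=C_n(W_{j,n}),\qquad s(j,n)=\mathbf M(\sigma_n(W_{j,n})).$$

**Claim 9** *If $C_n(X)\subseteq Y$ and $C_n(Y)\subseteq X$, then $\sigma_n(X)=\sigma_n(Y)$.*

*Proof:* We use induction on $n$. For $n=0$ the hypothesis says that $X\cap N_0=Y\cap N_0$. Suppose the hypothesis holds at $n+1$. Contents only grow, so it holds at $n$, and $\sigma_n(X)=\sigma_n(Y)$. If stage $n$ is active for neither set, we are done. Otherwise, say it is active for $X$. Then $\mathrm{content}(\tau_n)\subseteq C_{n+1}(X)\subseteq Y$, so it is active for $Y$ too. The hypothesis now says that $X\cap N_n=Y\cap N_n$, so the same sequence is appended for both. ∎

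**Claim 10** *For each $L\in\mathcal L$ there are $l_L$ and $\sigma_L$ such that $\sigma_n(L)=\sigma_L$ for all $n\ge l_L$, and $\mathbf M(\sigma_L)$ is a grammar for $L$.*

*Proof:* An active stage $n$ adds a mind change of $\mathbf M$ and brings the content to $L\cap N_n$. Infinitely many active stages would therefore build a text for $L$ on which $\mathbf M$ diverges. So from some $l_L$ on no stage is active, and the sequence has a final value $\sigma_L$.

Let $T$ be a text for $L$. Each $T[k]$ equals $\tau_n$ for some $n\ge l_L$, so $\mathbf M(\sigma_L\diamond T[k])=\mathbf M(\sigma_L)$. As $\sigma_L\diamond T$ is a text for $L$, this value is a grammar for $L$. ∎

Fix $L\in\mathcal L$. Claim 9, with $X=W_{j,n}$ and $Y=L$, gives for all $n\ge l_L$ and all $j$

$$\mathrm{content}(\sigma_L)\subseteq W_{j,n}\ \text{ and }\ D_{r(j,n)}\subseteq L\quad\Longrightarrow\quad\sigma_n(W_{j,n})=\sigma_L.\tag{$*$}$$

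Recall that $D_{r(j,n)}\subseteq W_{j,n}$ always holds. If $W_j=L$, both premises of $(*)$ hold for all large $n$. This gives requirements 1 and 2, with $D_{r_L}=\mathrm{content}(\sigma_L)$ and $s_L=\mathbf M(\sigma_L)$. The set $\mathrm{content}(\sigma_L)$ has the form $L\cap N_a$, which is (A). For arbitrary $j$, both premises of $(*)$ follow from $D_{r_L}\subseteq D_{r(j,n)}\subseteq L$, which gives (B). Hence $\mathcal L\in\mathbf{Clels}$.

For the converse, let $r$ and $s$ witness $\mathcal L\in\mathbf{Clels}$. The following machine trusts the index whose evidence matches the data longest.

**begin** $\{\mathbf M(T[n])\}$

1. Let $C=\mathrm{content}(T[n])$. Call $j\le n$ a *candidate* if $D_{r(j,n)}\subseteq C$, and give it the score $\min(C-D_{r(j,n)})$.
2. Output $s(j,n)$ for the least candidate $j$ of greatest score, or $0$ if there is no candidate.

**end**

**Claim 11** *$\mathbf M$ **TxtEx**-identifies every $L\in\mathcal L$.*

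*Proof:* Let $T$ be a text for $L$, let $k$ be a grammar for $L$, and take $a$ from (A). For all large $n$ we have $k\le n$ and $D_{r(k,n)}=L\cap N_a=C\cap N_a$, so $k$ is a candidate with score greater than $a$. The chosen $j$ then also has score greater than $a$, whence

$$D_{r_L}=C\cap N_a\subseteq D_{r(j,n)}\subseteq C\subseteq L.$$

By (B), $\mathbf M(T[n])=s_L$ for all large $n$. ∎

Both inclusions of Theorem 8 are now established. ∎

## 6 Summary

We have proved, from the definitions alone, the two characterizations of [10]:

$$\mathbf{TxtEx}=\mathbf{Clels},\qquad\mathbf{TxtUniBex}=\mathbf{Lels}.$$

In the first, $r$ is the content of one finite sequence and $s$ is the given learner's guess on that sequence. Convergence and continuity are both instances of the implication $(*)$.

The facts that the original proof imports come out as by-products. Let $\mathbf M$ identify every member of $\mathcal L$, and let $L\in\mathcal L$. By the proof of Claim 10, $\mathbf M(\sigma_L)$ is correct and no further data from $L$ change it; that is, $\sigma_L$ is a locking sequence. The machine $\mathbf M'(T[n])=\mathbf M(\sigma_n(\mathrm{content}(T[n])))$ depends only on the content and length of its input, and by Claims 9 and 10 it converges to $\mathbf M(\sigma_L)$ on every text for $L$. It is therefore rearrangement-independent, and order-independent on $\mathcal L$.
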